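# The ELBO of Variational Autoencoders Approaches a Sum of Entropies Even When the Parameters Diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

The evidence lower bound (ELBO) of a variational autoencoder (VAE) is known to equal a sum of three entropies at stationary points. Training need not approach such a point, and some common VAEs have none. We prove a version of the identity for the training process itself. Along every gradient flow trajectory, the difference between ELBO and entropy sum, integrated over logarithmic time, is bounded explicitly in terms of the gain in ELBO. No bound on the weights is needed, and ReLU networks are included. The stationary identity is the case of a constant trajectory.

It follows that the time-averaged absolute difference tends to zero from every initialization for Bernoulli and categorical decoders, and for Gaussian decoders with scalar variance on almost every sufficiently large data set. For smooth activations, the same holds with high probability for plain stochastic gradient ascent. Examples show that the leading constant for Gaussian VAEs is optimal and that the averaging cannot be dropped in general. For linear VAEs on low-dimensional data, convergence fails on an open set of initializations, and we compute the limiting difference exactly.

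## 1 INTRODUCTION

A VAE (Kingma and Welling, 2014; Rezende et al., 2014) models data $x\in\mathbb R^D$ through latent variables $z\in\mathbb R^H$. It consists of a prior $p(z)$, an encoder $q_\theta(z|x)$ and a decoder $p_\theta(x|z)$. For data $x^{(1)},\dots,x^{(N)}$, let $\mathbb E_n$ be the average over $n$. Let $\mathbb E_{n,z}$ also average over $z\sim q_n:=q_\theta(\cdot|x^{(n)})$. The parameters are trained by ascending the ELBO

$$\mathcal F(\theta)=\underbrace{\mathbb E_{n,z}\log p_\theta(x^{(n)}|z)}_{\mathcal F_{\rm rec}(\theta)}-\mathbb E_n D_{\rm KL}(q_n\,\|\,p).$$

For Gaussian VAEs, Damm et al. (2023) proved that at every stationary point $\mathcal F$ equals the entropy sum

$$\mathcal S(\theta)=\mathbb E_n\mathcal H[q_n]-\mathcal H[p(z)]-\mathbb E_{n,z}\mathcal H[p_\theta(\cdot|z)].$$

This does not settle whether training brings $\mathcal F$ and $\mathcal S$ together. The weights may diverge, and then even a vanishing gradient does not force $\mathcal F-\mathcal S$ to vanish. We study the question for the following models.

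**Definition 1 (VAEs considered).** The prior is $\mathcal N(0,I_H)$. The encoder is $\mathcal N(\nu(x),\operatorname{diag}\tau^2(x))$ with $\nu(x)=V\varphi(x)$. Its variances have the *logarithmic form* $\log\tau^2(x)=c+\psi(x)$ or the *direct form* $\tau^2(x)=U\psi(x)$. The decoder depends on $z$ only through $y=Wz$ and is of one of two types.

* **Gaussian:** $\mathcal N(\mu(y),\operatorname{diag}\sigma^2(y))$, with $\log\sigma^2(y)=s+\chi(y)$ or $\sigma^2(y)=M\chi(y)$. A scalar variance $\sigma^2=e^s$ or $\sigma^2=M$, shared by all coordinates, is also allowed.
* **Exponential family:** the density is $\exp(\langle\eta,\mathbf T(x)\rangle-A(\eta))$ with respect to counting or Lebesgue measure, the natural parameter space is open, and $\eta=M\chi(y)$.

The networks $\varphi,\psi,\mu,\chi$ are arbitrary. They may share weights with one another, but they do not contain $V,c,U,W,s,M$. All parameters are trained and are collected in $\theta$.

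Biases of the linear output layers correspond to constant features. If the decoder consists of several networks, $W$ stacks their first weight matrices. Definition 1 therefore contains the models VAE–1 and VAE–3 of Damm et al., with affine encoder outputs. It also contains VAEs with Bernoulli or categorical decoders.

For a Gaussian VAE with logarithmic variances and $\sigma^2=e^s$, our main inequality reads as follows. Along every gradient flow trajectory, with $\Delta(T)=\mathcal F(\theta(T))-\mathcal F(\theta(0))$,

$$\int_0^T\frac{|\mathcal F(\theta(t))-\mathcal S(\theta(t))|}{1+t}\,dt\;\le\;\Delta(T)+b\sqrt{\Delta(T)}, \tag{1}$$

where $b^2=\frac14\|V(0)\|^2+\frac14\|W(0)\|^2+H+1$. Norms are Euclidean or Frobenius unless marked otherwise.

The bound involves no depth, no smoothness constant and no bound on later weights. At a stationary point $\Delta\equiv0$, and (1) gives $\mathcal F=\mathcal S$. If the ELBO stays bounded, the left side stays bounded although $\int dt/(1+t)$ diverges, and this forces convergence in time average.

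## 2 RELATED WORK

Entropy limits were obtained under idealized conditions by Lücke and Henniges (2012), and at all stationary points of Gaussian VAEs by Damm et al. (2023). Lücke and Warnken (2022) extended the identity to exponential family models that satisfy a parameterization criterion. Warnken et al. (2025) verified this criterion for many models, and Velychko et al. (2024) used the entropy form to train sparse coding. These theorems all assume that certain derivatives vanish exactly. Lücke and Warnken point out that their results do not concern the learning dynamics.

Surendran et al. (2024) bound the gradient norm during VAE training under boundedness assumptions that make the ELBO globally smooth. Without such assumptions, the likelihood and the ELBO of Gaussian VAEs can be unbounded (Mattei and Frellsen, 2018; Dai and Wipf, 2019). Koehler et al. (2022) study gradient flow for linear VAEs in this regime, with the encoder variance optimized out. Their subject is the support of the learned decoder.

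Several of our tools are borrowed. The directions along which we differentiate in Lemma 1 underlie the stationary proofs of Damm et al. and of Lücke and Warnken; for the latent rescaling see also Kalinin (2026). Deriving balance laws for weight norms from rescalings follows Du et al. (2018) and Kunin et al. (2021). The product of parameter norm and gradient norm, which we control with Hardy's inequality, is familiar from Cerami's (1978) condition in critical point theory. Stochastic gradient methods without global smoothness are analyzed by Patel and Zhang (2021) and by Li et al. (2023), and we use a stopping time as the latter do.

## 3 THE ELBO DURING TRAINING

We write $\partial\mathcal F(\theta)$ for the Clarke subdifferential, which is the convex hull of all limits of gradients at points tending to $\theta$.

**Assumption 1.** The parameter set $\Omega$ is open. On it, $\mathcal F$ is locally Lipschitz, and the encoder outputs and $\mathcal S$ are continuous. Along every absolutely continuous curve, for almost every $t$, we have $\frac{d}{dt}\mathcal F(\theta(t))=\langle\zeta,\dot\theta(t)\rangle$ for all $\zeta\in\partial\mathcal F(\theta(t))$.

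This chain rule is automatic if $\mathcal F$ is $C^1$. It also holds for the usual nonsmooth models. Call a VAE of Definition 1 *standard* if:

* its networks are feed-forward, with Lipschitz activations definable in the real exponential field (for example ReLU, tanh, sigmoid, softplus or SiLU);
* its encoder variances have logarithmic form;
* its decoder is Bernoulli, categorical, or Gaussian with covariance $e^sI$.

For a standard VAE, $\Omega$ is the whole space. Substitute $z=\nu+\tau\odot\epsilon$ with $\epsilon\sim\mathcal N(0,I)$. The integrand of $\mathcal F$ is then locally Lipschitz in $\theta$ and definable in an o-minimal structure (Wilkie, 1996). Such functions obey the chain rule (Davis et al., 2020, Theorem 5.8). The rule passes to integrals if the subdifferential is jointly measurable and has an integrable bound on each compact parameter set (Bolte et al., 2023, Theorem 3.10). Here measurability follows from definability, and the bound is polynomial in $\|\epsilon\|$. Continuity of $\mathcal S$ follows by dominated convergence. Hence standard VAEs satisfy Assumption 1.

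A *trajectory* is a locally absolutely continuous curve with $\dot\theta\in\partial\mathcal F(\theta)$ almost everywhere. We abbreviate $\mathcal F(\theta(t))$ by $\mathcal F(t)$, and likewise for other functions. With $v=\|\dot\theta\|$, Assumption 1 and the Cauchy–Schwarz inequality give, for $t\le T$,

$$\Delta(T)=\int_0^Tv^2\,dt,\qquad \|\theta(T)-\theta(t)\|^2\le (T-t)\,\Delta(T). \tag{2}$$

Trajectories exist locally from every initial value, since $\partial\mathcal F$ is upper semicontinuous with nonempty compact convex values (Aubin and Cellina, 1984, Chapter 2). If $\Omega$ is the whole space, (2) shows that they can be continued as long as $\Delta$ stays finite.

### 3.1 The Gap as a Directional Derivative

Split the difference as $\mathcal F-\mathcal S=G_0+G_1+\dots+G_H$, where

$$G_0=\mathbb E_{n,z}\big\{\log p_\theta(x^{(n)}|z)+\mathcal H[p_\theta(\cdot|z)]\big\},\qquad G_h=\tfrac12\big(1-\mathbb E_n\{\nu_h^2+\tau_h^2\}\big).$$

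We will bound $\Gamma=\sum_{h=0}^H|G_h|\ge|\mathcal F-\mathcal S|$, so our results do not rely on cancellation between the terms.

Let $V_h$ and $U_h$ be the $h$-th rows of $V$ and $U$, and let $W_h$ be the $h$-th column of $W$. For $h\ge1$ set

$$Q_h=\tfrac14\big(\|V_h\|^2-\|W_h\|^2\big)+c_h,$$

with $c_h$ replaced by $\frac12\|U_h\|^2$ in the direct form. For the decoder set

$$Q_0=\begin{cases}-\sum_d s_d&\text{Gaussian, logarithmic form ($-s$ if $s$ is scalar)},\\ -\frac12\|M\|^2&\text{Gaussian, direct form},\\ +\frac12\|M\|^2&\text{exponential family}.\end{cases}$$

Let $Q=\sum_{h=0}^HQ_h$. Its gradient is $a$-Lipschitz, where $a=\frac12$ for Gaussian VAEs with all variances in logarithmic form, and $a=1$ otherwise.

**Lemma 1.** *Under Assumption 1, for all $\theta\in\Omega$ and $\zeta\in\partial\mathcal F(\theta)$,*

$$G_h(\theta)=\langle\nabla Q_h(\theta),\zeta\rangle\quad(0\le h\le H),\qquad \Gamma(\theta)\le\|\nabla Q(\theta)\|\,\|\zeta\|.$$

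*Proof.* For each $h$ we give a curve through $\theta$, with parameter $r$, whose velocity at $r=0$ is $\nabla Q_h$ and along which $\mathcal F$ has derivative $G_h$.

For $h\ge1$, replace $V_h$ by $e^{r/2}V_h$, $W_h$ by $e^{-r/2}W_h$, and $c_h$ by $c_h+r$ (or $U_h$ by $e^rU_h$). The law of $Wz$ under each $q_n$ is unchanged, and so is $\mathcal F_{\rm rec}$. Up to a constant, the ELBO becomes $\frac12(r-e^r\,\mathbb E_n\{\nu_h^2+\tau_h^2\})$. Its derivative at $0$ is $G_h$.

For $h=0$ and a Gaussian decoder, subtract $r$ from every entry of $s$, or multiply $M$ by $e^{-r}$. All decoder variances are multiplied by $e^{-r}$. The derivative is $\frac12\sum_d\mathbb E_{n,z}\{1-(x_d^{(n)}-\mu_d)^2/\sigma_d^2\}=G_0$.

For an exponential family decoder, multiply $M$ by $e^r$. The log-density has derivative $\langle\eta,\mathbf T(x)-\nabla A(\eta)\rangle$. This is the log-density plus the entropy $A(\eta)-\langle\eta,\nabla A(\eta)\rangle$. The log-density is concave in the factor $e^r$ and integrable for $r$ near $0$, so monotone convergence allows differentiation under the expectation.

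This proves the identity wherever $\mathcal F$ is differentiable. Since $G_h$ and $\nabla Q_h$ are continuous, it extends to limits of gradients and to their convex hull. The $Q_h$ depend on disjoint sets of parameters, so the inequality follows from Cauchy–Schwarz. ∎

The encoder must be able to rescale its output. This is also implicit in the reparameterization used by Damm et al. For example, freeze the encoder at $\mathcal N(0,4I)$ and take a linear decoder with $W=0$ and with offset and variance fitted to the data. This point is stationary, yet $\mathcal F-\mathcal S=-3H/2$.

### 3.2 Convergence to Sums of Entropies

The factor $\|\nabla Q\|$ in Lemma 1 grows with the weights. The weights can only grow by following the gradient, however, and by (2) this increases the ELBO.

**Theorem 1.** *Consider a VAE of Definition 1 that satisfies Assumption 1. Let $\theta$ be a trajectory on $[0,T]$ and let $b=\|\nabla Q(\theta(0))\|$. Then*

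$$\int_0^TG_h(t)\,dt=Q_h(T)-Q_h(0)\qquad(0\le h\le H), \tag{3}$$

$$\int_0^T\frac{\Gamma(t)}{1+t}\,dt\le 2a\,\Delta(T)+b\sqrt{\Delta(T)}. \tag{4}$$

*Proof.* Apply Lemma 1 with $\zeta=\dot\theta(t)$. This gives $G_h=\dot Q_h$, hence (3), and also

$$\Gamma(t)\le\big(b+a\,\ell(t)\big)v(t),\qquad \ell(t):=\int_0^tv. \tag{5}$$

Hardy's inequality states that $\int_0^T(\ell(t)/t)^2dt\le4\int_0^Tv^2dt$ for every $v\ge0$ (Hardy et al., 1952, Theorem 327). Moreover $\int_0^\infty(1+t)^{-2}dt=1$. Two applications of Cauchy–Schwarz yield

$$\int_0^T\frac{(b+a\ell)\,v}{1+t}\,dt\le b\Big(\int_0^Tv^2dt\Big)^{1/2}+2a\int_0^Tv^2dt. \tag{6}$$

Together with (2), this proves (4). ∎

In particular, if $\Delta(T)=o(\log T)$, the logarithmic average $(\log T)^{-1}\int_0^T\Gamma\,dt/(1+t)$ tends to zero. A bounded ELBO gives more.

**Corollary 1.** *Suppose that $\mathcal F$ is bounded along a trajectory on $[0,\infty)$, and let $\mathcal F_\infty=\lim_{t\to\infty}\mathcal F(t)$.*

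1. *$\frac1T\int_0^T|\mathcal S(t)-\mathcal F_\infty|\,dt\to0$.*
2. *$\mathcal S(t)\to\mathcal F_\infty$ as $t\to\infty$ outside a set $\mathcal X$ with $\int_{\mathcal X}dt/(1+t)<\infty$.*
3. *If $\mathcal F_\infty-\mathcal F(t)=O(t^{-r})$ with $0<r<1$, the average in part 1 is $O(T^{-r})$.*
4. *If the trajectory stays in a compact subset of $\Omega$, then $\mathcal X$ can be taken empty.*

*Proof.* We have $|\mathcal S-\mathcal F_\infty|\le\Gamma+(\mathcal F_\infty-\mathcal F)$, so it suffices to treat $\Gamma$. By (4), $\Gamma(t)/(1+t)$ is integrable.

For part 1, multiply this function by $\mathbf 1_{t\le T}(1+t)/(1+T)$ and use dominated convergence.

For part 2, choose $\delta(t)\downarrow0$ so slowly that $\Gamma/((1+t)\delta)$ is still integrable, and set $\mathcal X=\{\Gamma>\delta\}$.

For part 3, note that $\ell(2T)-\ell(T)\le\sqrt{T(\mathcal F_\infty-\mathcal F(T))}$. Summing over dyadic intervals gives $\ell(T)=O(T^{(1-r)/2})$. By (5), $\int_0^T\Gamma\le b\,\ell(T)+\frac a2\ell(T)^2=O(T^{1-r})$.

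For part 4, $\Gamma\le Cv$ is square integrable. It is uniformly continuous in $t$ by (2) and compactness. Hence it tends to zero. ∎

For standard VAEs, boundedness can be guaranteed before training starts.

**Theorem 2.** *Consider a standard VAE in one of the following cases.*

*(i) The decoder is Bernoulli or categorical, and the data take values in its sample space.*

*(ii) The decoder is Gaussian, its mean has $P_\mu<N(D-H)$ parameters, and the data set lies outside a closed null set in $\mathbb R^{ND}$ that depends only on $N$ and the decoder architecture.*

*Then $\mathcal F\le\mathcal F_{\rm rec}\le\mathcal F^*$ for a finite constant $\mathcal F^*$. Every trajectory, from every initial value, extends to $[0,\infty)$ and satisfies Corollary 1.*

*Proof.* In case (i), probabilities are at most one, so we can take $\mathcal F^*=0$.

In case (ii), let $\mathcal Z\subset\mathbb R^{ND}$ be the set of tuples $(\mu(Wz_1),\dots,\mu(Wz_N))$, taken over all decoder weights and all $z_1,\dots,z_N$. It is the image of $\mathbb R^{P_\mu+NH}$ under a definable map. In an o-minimal structure, neither definable maps nor closure increase dimension (van den Dries, 1998, Chapter 4). Thus $\overline{\mathcal Z}$ has dimension less than $ND$ and is a null set.

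For a data set $X\notin\overline{\mathcal Z}$ and every $\theta$,

$$R:=\mathbb E_{n,z}\|x^{(n)}-\mu(Wz)\|^2\ge\tfrac1N\operatorname{dist}(X,\mathcal Z)^2=:R_{\min}>0.$$

Maximizing over $s$ gives

$$\mathcal F_{\rm rec}=-\tfrac D2(s+\log2\pi)-\tfrac12Re^{-s}\le-\tfrac D2\log(2\pi eR/D). \tag{7}$$

This is bounded above because $R\ge R_{\min}$. Global existence follows from (2). ∎

Theorem 2 covers models about which a stationary-point theorem says nothing. Suppose that a Bernoulli decoder has output biases and that pixel $d$ is zero in all training images. The derivative of $\mathcal F$ in the $d$-th bias is $-\mathbb E_{n,z}\operatorname{sigmoid}(\eta_d)<0$ everywhere. There is no stationary point, but the entropy sum still recovers $\mathcal F_\infty$.

### 3.3 Stochastic Gradient Ascent

Now let $\Omega$ be the whole space, and let $\mathcal F$ be $C^2$ with $\mathcal F\le\mathcal F^*$. Consider

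$$\theta_{j+1}=\theta_j+\gamma_jg_j,\qquad t_j=\sum_{i<j}\gamma_i,$$

with deterministic $\theta_0$ and deterministic steps $\gamma_j\ge0$. Given the past, $g_j$ is distributed as an unbiased gradient estimate $g(\theta_j)$. There is no projection, clipping or weight decay.

A nondecreasing function $K:[0,\infty)\to[1,\infty)$ is a *growth bound* if the following holds for every $\theta$ with $\mathcal F(\theta)\ge\mathcal F(\theta_0)-1$. With $K=K(\|\theta-\theta_0\|)$, we have $\mathbb E\|g(\theta)\|^2\le K$, and $\|\nabla^2\mathcal F\|_{\rm op}\le K$ on the closed ball of radius $1/K$ around $\theta$. A growth bound exists whenever $\mathbb E\|g\|^2$ is locally bounded.

**Theorem 3.** *In this setting, under Assumption 1, let $K$ be a growth bound and put*

$$\bar\Delta=\mathcal F^*-\mathcal F(\theta_0)+1,\qquad K_j=K\big(1+\sqrt{\bar\Delta t_j}\big),\qquad \varepsilon=\sum_j\gamma_j^2K_j^3,\qquad b=\|\nabla Q(\theta_0)\|.$$

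*With probability at least $1-6\varepsilon$, the sequence $\mathcal F(\theta_j)$ has a finite limit $\mathcal F_\infty$ and*

$$\sum_j\frac{\gamma_j\,\Gamma(\theta_j)}{1+t_{j+1}}\le2a\bar\Delta+(a+b)\sqrt{\bar\Delta}. \tag{8}$$

*If $t_m\to\infty$, then on the same event $t_m^{-1}\sum_{j<m}\gamma_j|\mathcal S(\theta_j)-\mathcal F_\infty|\to0$.*

*Proof.* We may assume $\varepsilon<\infty$. Write $d_j=\nabla\mathcal F(\theta_j)$ and $e_j=g_j-d_j$. Let $J$ be the first index with $\mathcal F(\theta_j)<\mathcal F(\theta_0)-1$ or $\|\theta_j-\theta_0\|>1+\sqrt{\bar\Delta t_j}$. This is a stopping time. For $j<J$, the quantity $\|d_j\|^2$ and the conditional second moments of $g_j$ and $e_j$ are at most $K_j$.

Consider the three events

$$\sum_{j<J}K_j^2\gamma_j^2\|g_j\|^2\le1,\qquad \sup_m\Big\|\sum_{j<m\wedge J}\gamma_je_j\Big\|\le1,\qquad \sup_m\Big|\sum_{j<m\wedge J}\gamma_j\langle d_j,e_j\rangle\Big|\le\tfrac12.$$

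By Markov's inequality and Doob's maximal inequality, they fail with probabilities at most $\varepsilon$, $\varepsilon$ and $4\varepsilon$. We work on their intersection.

By the first event, each step with $j<J$ has length at most $1/K_j$. Taylor's theorem then gives, for finite $m\le J$,

$$\mathcal F(\theta_m)-\mathcal F(\theta_0)=\sum_{j<m}\big(\gamma_j\|d_j\|^2+\gamma_j\langle d_j,e_j\rangle+r_j\big),\qquad \sum_{j<J}|r_j|\le\tfrac12. \tag{9}$$

It follows that $\mathcal F(\theta_m)\ge\mathcal F(\theta_0)-1$ and $\sum_{j<m}\gamma_j\|d_j\|^2\le\bar\Delta$. Furthermore,

$$\|\theta_m-\theta_0\|\le1+\sum_{j<m}\gamma_j\|d_j\|\le1+\sqrt{\bar\Delta t_m}. \tag{10}$$

Neither stopping condition holds at $m$, so $J=\infty$. The stopped martingale in (9) is bounded in $L^2$ and converges almost surely. The other two series converge absolutely. Hence $\mathcal F(\theta_m)$ converges.

Set $v(t)=\|d_j\|$ on $[t_j,t_{j+1})$ and $\ell(t)=\int_0^tv$. On this interval, Lemma 1 and (10) give $\Gamma(\theta_j)\le(a+b+a\ell(t))v(t)$. Inequality (6), with $a+b$ in place of $b$, proves (8). The last claim follows from Kronecker's lemma. ∎

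**Corollary 2.** *Consider a VAE as in Theorem 2 whose activations are $C^2$ with bounded second derivative. Use reparameterization gradients with independently drawn minibatches. There is an $\alpha_0<1$, depending only on the architecture, with the following property. For every $\theta_0$ and every $\alpha\in(\alpha_0,1]$, the steps $\gamma_j=\gamma(j+1)^{-\alpha}$ give all conclusions of Theorem 3 with probability $1-O(\gamma^2)$ as $\gamma\downarrow0$.*

*Proof.* We show that $K$ can be chosen polynomial. Let $\mathcal F(\theta)\ge\mathcal F(\theta_0)-1$.

Since $\mathcal F_{\rm rec}\le\mathcal F^*$, the average KL term is at most $\bar\Delta$. It consists of finitely many nonnegative terms proportional to $\nu_h^2+\tau_h^2-1-\log\tau_h^2$. Hence $\log\tau_h^2(x^{(n)})\le C$ for all $h$ and $n$. In the Gaussian case, $\mathcal F_{\rm rec}\ge\mathcal F(\theta_0)-1$ and (7) bound $Ds+R_{\min}e^{-s}$ from above, so $s\ge-C$.

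The networks and their first two derivatives are polynomially bounded in weights and inputs. The two bounds therefore persist, with $C+1$ in place of $C$, on a ball around $\theta$ whose radius is inverse polynomial in $1+\|\theta\|$.

On this ball, $\tau_h$ and $e^{-s}$ are bounded. The first two derivatives of the Bernoulli and categorical log-partition functions are bounded everywhere. By the chain rule, the gradient and Hessian of the single-sample objective are bounded by a polynomial in $\|\theta\|$ and $\|\epsilon\|$. Taking Gaussian moments gives a growth bound $K(\rho)=C'(1+\rho)^p$, where $p$ depends only on the architecture. The same estimate on compact sets shows that $\mathcal F$ is $C^2$ and that $g$ is unbiased.

Uniformly in $\gamma\le1$, we have $t_j=O(j^{1-\alpha})$ for $\alpha<1$ and $t_j=O(\log j)$ for $\alpha=1$. Hence $\varepsilon=O(\gamma^2)$ whenever $\alpha>\alpha_0:=(3p+2)/(3p+4)$. ∎

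## 4 SHARPNESS AND FAILURE OF CONVERGENCE

All VAEs in this section are Gaussian, with logarithmic variances and $\sigma^2=e^s$. For them $\dot s=-G_0\ge-D/2$ and $\mathcal F\le-\frac D2(s+\log2\pi)$. Thus

$$\Delta(t)\le C+D^2t/4, \tag{11}$$

and trajectories exist for all time even if the ELBO is unbounded.

**The logarithmic threshold.** The coefficient of $\Delta$ in (1) cannot be lowered. Nor can the condition $\Delta(T)=o(\log T)$ be relaxed to any positive multiple of $\log T$.

**Proposition 1.** *For every $\kappa\in(0,\frac14)$ there are a VAE with smooth networks and a trajectory such that*

$$\Delta(T)\sim\kappa\log T,\qquad \frac1T\int_0^T(\mathcal F-\mathcal S)\,dt\to-\kappa.$$

*Both sides of (1) are asymptotic to $\kappa\log T$.*

Here the mean squared gradient $\Delta(T)/T$ tends to zero while the gap persists. Guarantees on the gradient norm alone therefore cannot replace Theorem 1.

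**The mode of convergence.** Within Definition 1, the exceptional set of Corollary 1 cannot be removed.

**Proposition 2.** *Let $f:[0,\infty)\to[0,\frac14]$ be smooth with $\int_0^\infty f^2\le1$. There are a VAE with smooth networks and a trajectory with bounded ELBO along which $\mathcal F(t)-\mathcal S(t)=f(t)$.*

If $f$ consists of ever narrower bumps of height $\frac14$, then $\mathcal S(t)$ has no limit. Both propositions are proved in Appendix B.

**Linear VAEs.** The preceding examples use purpose-built networks. Convergence can also fail for the linear VAE, and this failure is stable under changes of the initialization.

**Theorem 4.** *Suppose that $\mathbb E_n\{x^{(n)}x^{(n)\top}\}$ has rank $H<D$. Consider the VAE with encoder $\mathcal N(Vx,\operatorname{diag}e^{c})$ and decoder $\mathcal N(Wz,e^sI)$, and let $\lambda=\frac{D-H}{2(H+1)}$. From a nonempty open set of initial values, the time average of $G_0$ tends to $\lambda$, and that of each $G_h$ with $h\ge1$ tends to $-\lambda$. In particular,*

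$$\lim_{T\to\infty}\frac1T\int_0^T(\mathcal F-\mathcal S)\,dt=-\frac{(H-1)(D-H)}{2(H+1)}.$$

The proof is in Appendix A. The encoder and decoder variances shrink at a common exponential rate, and (3) turns this drift into a lasting gap. For $D=784$ and $H=20$, the entropy sum exceeds the ELBO by about $346$ nats on average.

## 5 DISCUSSION

The entropy form of the ELBO does not depend on reaching a stationary point. Along gradient flow, its error is controlled by the growth of the ELBO. A bounded ELBO gives convergence in time average, growth of order $o(\log t)$ gives convergence in logarithmic average, and logarithmic growth already permits failure. For scalar Gaussian decoders, $\Delta(t)\le C+\frac D2\log(1/\sigma^2(t))$, so the decoder variance provides a sufficient check.

Some questions remain. Our stochastic result needs smooth activations and does not cover Adam. Proposition 2 does not decide whether exceptional times occur for standard networks. Finally, the proofs of (4) and (8) use the model only through Lemma 1. They apply to any other model whose gap is the derivative of the ELBO along a Lipschitz vector field.

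## A LINEAR VAES: PROOF OF THEOREM 4

A rotation of data space acts isometrically on the parameters. We may therefore assume that the second moment matrix is $J\Lambda J^\top$, where $J=\binom{I_H}{0}$ and $\Lambda$ is positive definite. The last $D-H$ columns of the encoder matrix do not affect $\mathcal F$ and stay constant. From now on, $V$ denotes the remaining square block. Put

$$Z=J-WV,\qquad \mathcal T=\operatorname{diag}e^c,\qquad E=e^{-s}\operatorname{tr}(Z\Lambda Z^\top),\qquad u_h=e^{c_h-s}\|W_h\|^2.$$

Then $R=e^s(E+\sum_hu_h)$, and the flow is

$$\begin{aligned}\dot V&=e^{-s}W^\top Z\Lambda-V\Lambda,& \dot W&=e^{-s}(Z\Lambda V^\top-W\mathcal T),\\ 2\dot c_h&=1-e^{c_h}-u_h,& 2\dot s&=E+\textstyle\sum_hu_h-D.\end{aligned} \tag{12}$$

In particular $u_h\le1+2v$, where $v=\|\nabla\mathcal F\|$.

**Step 1: bounds at large ELBO.** In Steps 1 and 2, constants depend only on the data. Let $L=1+\|V\|+\|W\|$. By (7), $R\le Ce^{-2\mathcal F/D}$, and so $\|Z\|\le Ce^{-\mathcal F/D}$.

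Suppose that $\mathcal F$ is large enough for this bound to give $\|Z\|\le\frac12$. The singular values of $WV$ then lie in $[\frac12,\frac32]$. Hence $V$ is invertible, and

$$\|V^{-1}\|_{\rm op}\le2L,\qquad \|W_h\|\ge\frac1{2\|V\|_{\rm op}}\ge\frac1{2L}. \tag{13}$$

By (12) and cyclicity of the trace, $E=\langle\dot W+e^{-s}W\mathcal T,\,ZV^{-1}\rangle$. The $h$-th column of $e^{-s}W\mathcal T$ has norm $u_h/\|W_h\|\le2Lu_h$. Also $e^{c_h}\le R/\|W_h\|^2$. For a constant $C_1$ we obtain

$$E\le C_1L^2e^{-\mathcal F/D}(1+v),\qquad e^{c_h}\le C_1L^2e^{-2\mathcal F/D}. \tag{14}$$

**Step 2: the ELBO grows linearly.** Let $v_0=1/(4\sqrt{H+1})$ and $L_0=2+2\sqrt H$. Choose $F_1$ so large that Step 1 applies whenever $\mathcal F\ge F_1$, and that

$$2C_1\big(L_0+2(F-F_1)/v_0\big)^2e^{-F/D}<\tfrac12\qquad\text{for all }F\ge F_1.$$

The initial values with $L<L_0$ and $\mathcal F>F_1$ form an open set. It is nonempty: for $W=J$, $V=I$ and $c_h=s\to-\infty$, we have $\mathcal F=-\frac{D-H}2s+O(1)$.

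Start in this set, and suppose that there is a first time at which $v\le v_0$. By (2), the path length up to that time is at most $(\mathcal F-F_1)/v_0$. Thus $L\le L_0+2(\mathcal F-F_1)/v_0$, and (14) gives $E<\frac12$. At the same time, $v\le v_0$ and (12) give

$$-\tfrac12\le2\Big(\dot s+\sum_h\dot c_h\Big)=E+H-D-\sum_he^{c_h}\le E-1.$$

This is a contradiction. So $v>v_0$ at all times, and $\Delta(t)\ge v_0^2t$.

From here on, constants may depend on the trajectory. By (2) and (11), each of $\int_0^tv^2$, $\int_0^tv$ and $L$ is $O(t)$. It follows from Step 1 that $Z$ and $e^{c_h}$ decay exponentially, that $E$ is integrable on $[0,\infty)$, and that $\big|\log\|W_h\|\big|=O(\log t)$.

**Step 3: the drift of the variances.** Let $y_h=c_h-s$, $M=I+\mathbf 1\mathbf 1^\top$ and $u_*=(D+1)/(H+1)$. By (12),

$$2\dot y=M(u_*\mathbf 1-u)+\iota, \tag{15}$$

where $\iota_h=-e^{c_h}-E$ is integrable. For $Y=y^\top M^{-1}y$ this gives

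$$\dot Y=\sum_hy_h(u_*-u_h)+y^\top M^{-1}\iota.$$

We have $y_h=\log(u_h/u_*)+O(\log(2+t))$ and $(u_*-u_h)\log(u_h/u_*)\le0$. Hence

$$\dot Y\le C\log(2+t)\,(1+v)+\|\iota\|(1+Y).$$

Grönwall's inequality yields $Y=O(t\log t)$, so $y=o(t)$. Integrating (15) shows that the time average of each $u_h$ tends to $u_*$. By (12),

$$\frac{c_h(t)}t\to\frac{1-u_*}2=-\lambda,\qquad \frac{s(t)}t\to-\lambda. \tag{16}$$

**Step 4: the weights contribute no drift.** Let $X=VV^\top$, $P=W^\top W$ and $B=X-P$. When we compute $\dot B$ from (12), the terms containing $Z$ cancel:

$$\dot B=-2V\Lambda V^\top+e^{-s}(\mathcal TP+P\mathcal T).$$

Therefore

$$\tfrac14\tfrac d{dt}\|B\|^2=-\operatorname{tr}(BV\Lambda V^\top)+e^{-s}\operatorname{tr}(BP\mathcal T).$$

The matrix $V^\top PV=(J-Z)^\top(J-Z)$ is bounded, so

$$\operatorname{tr}(BV\Lambda V^\top)\ge\lambda_{\min}(\Lambda)\|X\|^2-C.$$

The matrix $XP=I+V(V^\top PV-I)V^{-1}$ is bounded as well, because $L^2\|Z\|\to0$. By (13), $e^{c_h-s}=u_h/\|W_h\|^2\le4u_h\|X\|$. Since $(P^2)_{hh}\ge0$,

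$$e^{-s}\operatorname{tr}(BP\mathcal T)\le\sum_he^{c_h-s}(XP)_{hh}\le C(1+v)\|X\|.$$

Maximizing the resulting quadratic in $\|X\|$ gives $\frac d{dt}\|B\|^2\le C(1+v^2)$. Hence $\|B\|=O(\sqrt t)$.

Finally, $Q_0=-s$ and $Q_h=\frac14B_{hh}+c_h+\text{const}$. The theorem follows from (3) and (16). ∎

## B PROOFS OF PROPOSITIONS 1 AND 2

**Proof of Proposition 1.** Take $D=H=N=1$ and the data point $0$. The encoder is $\mathcal N(V,e^c)$ and the decoder is $\mathcal N((1+W^2z^2)^{-\kappa},e^s)$. Start at $V=c=s=0$ and $W=1$. The ELBO is smooth and even in $V$, so $V$ stays zero.

With $y=We^{c/2}$ and $\epsilon\sim\mathcal N(0,1)$, the reconstruction error is $R(y)=\mathbb E(1+y^2\epsilon^2)^{-2\kappa}$. As $y\to\infty$, the function $y^{4\kappa}R(y)$ increases to $\mathbb E|\epsilon|^{-4\kappa}<\infty$. Moreover,

$$k(y):=-\frac{yR'(y)}{R(y)}=4\kappa\,\frac{\mathbb E\{\epsilon^2(y^{-2}+\epsilon^2)^{-2\kappa-1}\}}{\mathbb E\{(y^{-2}+\epsilon^2)^{-2\kappa}\}}$$

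lies in $(0,4\kappa)$ and tends to $4\kappa$ by dominated convergence. With $r=R(y)e^{-s}$, the flow is

$$2\dot s=r-1,\qquad \tfrac d{dt}W^2=r\,k(y),\qquad 4\dot c=r\,k(y)+2(1-e^c).$$

Thus $W\ge1$, $c\ge0$ and $y\ge1$ throughout. On this range $-\log R(y)=4\kappa\log y+O(1)$, so

$$2\mathcal F=2\kappa\log W^2-(r-\log r)-\big(e^c-(1+2\kappa)c\big)+O(1). \tag{17}$$

Since $\mathcal F\ge\mathcal F(0)$, the parameter $s$ is bounded above. Hence $\int_0^tr=t+2s(t)\le t+C$, and $W^2\le4\kappa t+C$. Both subtracted terms in (17) are bounded below, which gives $\Delta(t)\le\kappa\log(1+t)+C$.

Using $\mathcal F\ge\mathcal F(0)$ again, both terms are $O(\log t)$. Consequently $c$, $\log r$ and $s=\log R-\log r$ are $O(\log t)$, and $\int_0^tr=t+O(\log t)$. As $\inf_{y\ge1}k(y)>0$, we get $W\to\infty$. Then $k(y)\to4\kappa$, and $W^2=4\kappa t+o(t)$.

Now (3), with $Q=-\frac14W^2+c-s$, gives $\int_0^T(\mathcal F-\mathcal S)\,dt=-\kappa T+o(T)$. By partial integration, the left side of (1) is at least $(\kappa-o(1))\log T$. Combining (1) with the upper bound on $\Delta$ proves the remaining claims. ∎

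**Proof of Proposition 2.** Take $D=H=1$ and the two data points $\pm1$. The decoder is $\mathcal N(Wz,e^s)$. The encoder at $x=\pm1$ is $\mathcal N(Vx,\exp(c+\psi_\pm(u)))$, where $u$ is one further parameter and $\psi_\pm$ will be chosen below. At $V=W=s=0$ we have $G_0=0$, and the derivatives of $\mathcal F$ in $V$, $W$ and $s$ vanish for all $c$ and $u$.

We prescribe the curve $u(t)=\log(1+t)$, $c(t)=\int_0^tf$. Define

$$m=1-2f,\qquad k(t)=3-\int_0^t(\dot c^2+\dot u^2),\qquad \tau_\pm^2=m\pm\sqrt{m^2-e^{2m-2-4k}}.$$

Since $\frac12\le m\le1$ and $1\le k\le3$, we have $e^{2m-2-4k}\le e^{-4}<m^2$. So $\tau_\pm^2$ are smooth and positive. Set $\psi_\pm(u(t))=\log\tau_\pm^2(t)-c(t)$, and extend these functions smoothly to $u<0$.

Along the curve, the average encoder variance is $m$. The average KL term is $\frac12\big(m-1-\frac12\log(\tau_+^2\tau_-^2)\big)=k$. Hence $\mathcal F=\text{const}-k$ is bounded, and $\dot{\mathcal F}=\dot c^2+\dot u^2$.

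Also $\partial_c\mathcal F=\frac12(1-m)=\dot c$. The chain rule now gives $\dot u\,\partial_u\mathcal F=\dot u^2$, and therefore $\partial_u\mathcal F=\dot u$. The prescribed curve is thus a gradient flow trajectory. Along it, $\mathcal F-\mathcal S=G_1=\frac12(1-m)=f$. ∎
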